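# Differentiating the projection on a polyhedric set by completing a square

Claude

*Autonomous unpublished manuscript*

## Introduction and notations.

We give a short proof of the theorem of Mignot [5] and Haraux [4] on the directional derivative of the projection onto a polyhedric set. Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P=\mathrm{Proj}_K$. The notations are those of [4]. We write $[v]=\mathbb Rv$, and the polar cone of a set $E\subset H$ is
$$E^\perp=\{y\in H:\ \langle y,e\rangle\le 0\ \text{ for all } e\in E\}.$$
For $u\in K$ and $v\in H$ we put
$$S_K(u)=\bigcup_{\lambda>0}\lambda(K-u),\qquad \Pi_K(u)=\overline{S_K(u)},\qquad \Sigma_K(v)=\Pi_K(Pv)\cap[v-Pv]^\perp .$$
We call $K$ *polyhedric at* $v$ when $S_K(Pv)\cap[v-Pv]^\perp$ is dense in $\Sigma_K(v)$, and *polyhedric* when this holds for every $v\in H$. This is the hypothesis of [4, Theorem 2].

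THEOREM (Mignot, Haraux). *Let $K$ be polyhedric. For all $v,z\in H$,*
$$\frac{P(v+tz)-Pv}{t}\longrightarrow \mathrm{Proj}_{\Sigma_K(v)}(z)\quad\text{in norm, as } t\to0^+ .$$

In § I we prove this theorem, assuming polyhedricity only at $v$ and allowing the direction to vary. The idea is to approximate both parts of the orthogonal decomposition of $z$ along $\Sigma_K(v)$ and its polar cone. Each part supplies one inequality. Their sum confines the difference quotient to an explicit ball, and this ball shrinks to the announced derivative. In § II we observe that the same ball gives an error bound for any closed convex set.

The shortest earlier proof known to us is the one indicated in [4, Remark 1], which rests on [4, Proposition 1]. It bounds the quotients by the contraction property and extracts a weakly convergent sequence. It then identifies the limit by weak closedness and weak lower semicontinuity, improves weak convergence to strong convergence, and returns from subsequences to the whole family. The more general theories also involve weak limits, through Mosco convergence in [3] and through weak-$*$ compactness in [2]; see [9] for a survey of polyhedric sets. The proof below uses no weak topology, no subsequence and no Lipschitz estimate for $P$.

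## I. Proof of the differentiability theorem.

We start from the projection theorem. If $C$ is nonempty, closed and convex, then $q=\mathrm{Proj}_C(a)$ exists and is characterized by
$$q\in C,\qquad \langle a-q,\,k-q\rangle\le0\quad\text{for all } k\in C. \tag{1}$$
Two textbook consequences will be needed, and we recall their proofs.

a) *If $C$ is a closed convex cone and $q=\mathrm{Proj}_C(a)$, then $a-q\in C^\perp$ and $\langle a-q,q\rangle=0$.* Take $k\in q+C$, and then $k=0$, in (1).

b) *If $D$ is a convex cone, then $D^{\perp\perp}=\overline D$.* The inclusion $\supset$ is clear. If $a\in D^{\perp\perp}$ and $q=\mathrm{Proj}_{\overline D}(a)$, then a) gives $|a-q|^2=\langle a-q,a\rangle\le 0$, so $a\in\overline D$.

THEOREM 1. *Let $K$ be polyhedric at $v$, let $z\in H$, and set $\gamma=\mathrm{Proj}_{\Sigma_K(v)}(z)$. Then*
$$\frac{P(v+th)-Pv}{t}\longrightarrow\gamma\quad\text{in norm, as } t\to0^+ \text{ and } h\to z .$$

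PROOF. Translate $K$ and $v$ so that $Pv=0$. Then $0\in K$, and $v\in K^\perp$ by (1). Write $\Sigma=\Sigma_K(v)$ and consider the convex cones
$$A=S_K(0)\cap[v]^\perp,\qquad B=K^\perp+[v].$$
By hypothesis $\Sigma=\overline A$. By b) we have $B^\perp=\Pi_K(0)\cap[v]^\perp=\Sigma$, and hence $\Sigma^\perp=\overline B$. So a) gives
$$z=\gamma+\eta,\qquad \gamma\in\overline A,\quad \eta\in\overline B,\quad \langle\gamma,\eta\rangle=0 .$$

Let $w\in A$ and $y\in B$, say $w=\lambda k$ and $y=n+\mu v$ with $\lambda>0$, $k\in K$, $n\in K^\perp$, $\mu\in\mathbb R$. For all $t>0$ with $t\lambda\le1$ and $t|\mu|\le 1$,
$$tw\in K,\qquad \langle v,w\rangle=0,\qquad v+ty\in K^\perp. \tag{2}$$
For such $t$ and any $h\in H$, put $x=P(v+th)/t$. From (1) tested at $tw$, and from $tx\in K$, we get respectively
$$\langle v+t(h-x),\,w-x\rangle\le0,\qquad \langle v+ty,\,x\rangle\le0 .$$
When these are added, $v$ disappears. After division by $t$ there remains
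$$\langle h-x,\,w-x\rangle+\langle y,x\rangle\le 0, \tag{3}$$
or, completing the square,
$$|x-c|^2\le|c|^2-\langle h,w\rangle,\qquad\text{where } c=\tfrac12(h+w-y). \tag{4}$$

At $(h,w,y)=(z,\gamma,\eta)$, the centre $c$ equals $\gamma$ and the right side of (4) equals $0$. Given $\varepsilon>0$, we can therefore fix $w\in A$ near $\gamma$ and $y\in B$ near $\eta$ so that $|c-\gamma|<\varepsilon$ and $|c|^2-\langle h,w\rangle<\varepsilon^2$ for all $h$ near $z$. For these $h$ and all small $t$, (4) gives $|x-\gamma|<2\varepsilon$. ∎

Taking $h=z$ proves the theorem of the introduction. The version for curves, [4, Theorem 2], is also immediate.

COROLLARY 1. *Let $f:[0,T[\,\to H$ be right-differentiable at $s$, and let $K$ be polyhedric at $f(s)$. Then $u=P\circ f$ is right-differentiable at $s$, and*
$$\frac{d^+u}{dt}(s)=\mathrm{Proj}_{\Sigma_K(f(s))}\Big(\frac{d^+f}{dt}(s)\Big).$$

PROOF. Apply Theorem 1 with $v=f(s)$ and $h=(f(s+t)-f(s))/t$. ∎

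REMARK 1. Polyhedricity served only to ensure that the single vector $\gamma$ lies in $\overline A$. The identity $\Sigma^\perp=\overline B$ holds for every $K$.

## II. An error bound for the difference quotients.

In this section $K$ need not be polyhedric. We keep the normalization $Pv=0$.

PROPOSITION 1. *Let $z\in H$ and $\gamma=\mathrm{Proj}_{\Sigma_K(v)}(z)$. If $t>0$ and $w,y\in H$ satisfy* (2), *then*
$$\Big|\frac{P(v+tz)}{t}-\gamma\Big|^2\le|z-w-y|^2-4\langle w,y\rangle .$$

PROOF. The derivation of (3) used only (2), so $x=P(v+tz)/t$ lies in the ball (4) with $h=z$. By (2) we also have $w\in A\subset\Sigma$ and $y\in B\subset\Sigma^\perp$. Hence $\langle z-\gamma,w-\gamma\rangle\le0$ and $\langle y,\gamma\rangle\le0$. Thus $\gamma$ satisfies (3) too, and lies in the same ball. The square of the diameter of this ball is
$$|z+w-y|^2-4\langle z,w\rangle=|z-w-y|^2-4\langle w,y\rangle .\qquad ∎$$

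EXAMPLE 1. If $\gamma\in A$ and $z-\gamma\in B$, we may take $w=\gamma$ and $y=z-\gamma$. The bound is then zero, so $P(v+tz)=t\gamma$ for all small $t>0$.

EXAMPLE 2. Take $H=\mathbb R$, $K=[0,+\infty[$, $v=-\delta$ with $0<\delta<1$, $z=t=1$ and $w=y=0$. Then $\gamma=0$, and the bound reads $(1-\delta)^2\le1$. So its right side cannot be multiplied by a universal constant smaller than $1$.

The ingredients of § I are classical. Fact a) is Moreau's decomposition [6], b) is the bipolar theorem, and the formula $\Sigma^\perp=\overline B$ is standard. Testing (1) with elements of $A$ is done in [4] and [5]. Enclosing a solution in a ball by means of one primal and one dual trial element is the hypercircle idea of Prager and Synge [8]. The principle that strong approximation on the dual side can replace an argument with weak limits comes from the duality theory of Mosco convergence ([7], [1]). Our contribution is the direct proof of the theorem through (3) and (4), which we have not found in the literature.
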